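# Exponentially large convergence radius of a superlinear distributed optimization algorithm

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ agents, linked by a connected network, wish to solve

$$\min_{y\in\mathbb R^p}\ \sum_{i=1}^n f_i(y), \tag{1}$$

where $f_i$ is known only to agent $i$ and its Hessian has eigenvalues in $[m,M]$, with $m>0$. For a penalized form of (1), Xu et al. [1] proposed a distributed optimization algorithm based on optimal control (DOAOC). Its $k$th iteration applies $k$ Richardson steps of size $\eta$ to the Newton equation. The method therefore starts as gradient descent and gradually becomes Newton's method, on a fixed schedule and with no test of progress.

The superlinear rate in [1] is obtained under the hypothesis that the iterates converge. The classical theory of growing inner loops is local [2, 3], as is the recent analysis of damped variants in [4]. Other distributed Newton methods obtain global convergence from adaptive steps that use network-wide information [5, 6]. These results leave a natural question unanswered: **how far from the solution can the unmodified DOAOC be started?** Related work is discussed in Appendix A.

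This letter answers the question, with the following contributions. (i) In the step-size range of [1], the convergence hypothesis can be removed for all objectives if and only if $\kappa=M/m\le2$. (ii) For $\kappa>2$, Lipschitz Hessians and small $\eta$, the worst-case convergence radius is $\exp(\Gamma(\kappa)/(\eta m))$ up to polynomial factors. The constant $\Gamma(\kappa)$ is explicit and is the same for every network and penalty coefficient. (iii) The matrix inequality behind (ii) also gives the exact worst-case rate of the fixed-horizon variant DOAOC-K, under step-size bounds that do not involve $K$ or the initial point.

***Problem formulation.*** Let $W$ be the symmetric, doubly stochastic weight matrix of the network, and let $w_{\min}$ be its smallest diagonal entry. For a penalty coefficient $\lambda>0$, the problem treated in [1] is

$$\min_{x\in\mathbb R^{np}}F(x)=\sum_{i=1}^nf_i(x^i)+\frac12x^\top Qx,\qquad Q=\frac{I-W\otimes I_p}{\lambda}. \tag{2}$$

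With $a=M+2(1-w_{\min})/\lambda$, Gershgorin's theorem gives $0\preceq Q\preceq(a-M)I$. We use the assumptions of [1], leaving out the quadratic case $M=m$.

**Assumption 1.** Each $f_i$ is of class $C^2$, and $mI\preceq\nabla^2f_i\preceq MI$ everywhere, where $0<m<M$.

**Assumption 2.** Each $\nabla^2f_i$ is Lipschitz with constant $L>0$.

Let $x_*$ solve (2), and write $V(x)=F(x)-F(x_*)$ and $\Delta=M-m$. An iteration with $K$ inner steps, or *horizon* $K$, is the map

$$T_K(x)=x-\phi_K(\nabla^2F(x))\nabla F(x),\qquad \phi_K(s)=\eta\sum_{j=0}^{K-1}(1-\eta s)^j=\frac{1-(1-\eta s)^K}{s}. \tag{3}$$

The DOAOC is $x_k=T_k(x_{k-1})$ for $k\ge1$, and the DOAOC-K is $x_k=T_K(x_{k-1})$.

***Convergence region of DOAOC.*** We first determine when the initial point is unrestricted.

**Theorem 1.** Fix $W$, $\lambda$, $p$ and $0<\eta<2/a$.

(i) If Assumption 1 holds with $\kappa\le2$, then the DOAOC converges superlinearly to $x_*$ from every initial point.

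(ii) If $\kappa>2$, then for every $L>0$ there are objectives satisfying Assumptions 1 and 2 for which the DOAOC approaches a two-cycle from a nonempty open set of initial points.

Let $\kappa>2$, and fix $W,\lambda,p,m,M,L$. Define the *convergence radius* $\mathcal R(\eta)$ as the supremum of all $r$ such that $\|x_0-x_*\|\le r$ implies $x_k\to x_*$ for all objectives satisfying Assumptions 1 and 2. Set

$$\alpha(t)=1-\frac{1-e^{-\kappa t}}{\kappa},\qquad \beta(t)=\kappa(1-e^{-t})-1,\qquad \varrho(t)=\max\{\alpha(t),\beta(t)\}.$$

For $t>0$, we have $\varrho(t)<1$ exactly when $t<t_c=\log\frac{\kappa}{\kappa-2}$. Define

$$\Gamma(\kappa)=-\int_0^{t_c}\log\varrho(t)\,dt>0. \tag{4}$$

**Theorem 2.** Let $\kappa>2$ and $0<\delta\le1$. There are constants $C,\eta_0>0$, depending only on $\kappa$ and $\delta$, such that for every $W,\lambda,p,L$ and every $\eta>0$ with $\eta m\le\eta_0$ and $\eta a\le2-\delta$,

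$$\frac{(\eta m)^{1/2}}{C}\,\exp\Big(\frac{\Gamma(\kappa)}{\eta m}\Big)\ \le\ \frac Lm\,\mathcal R(\eta)\ \le\ \frac{C\sqrt n}{(\eta m)^{3}}\,\exp\Big(\frac{\Gamma(\kappa)}{\eta m}\Big). \tag{5}$$

The upper bound remains valid if null sets of initial points are disregarded. Moreover, $\kappa^2\Gamma(\kappa)\to1+e^{-2}$ as $\kappa\to\infty$.

The two branches of $\varrho$ describe the two ways in which the Hessian can mislead iteration $k$, at time $t=\eta mk$. If the Hessian is $M$ while the average curvature is $m$, the step is too short and the error is multiplied by about $\alpha(t)$. In the opposite case the step overshoots and the factor is about $\beta(t)$. Theorem 2 shows that the contraction accumulated before time $t_c$ determines the radius.

Theorem 2 also gives an asymptotically sharp step-size rule. Fix the other parameters and take $\eta=\tau/(m\log(Lr/m))$. For all large $r$, convergence from distance $r$ is guaranteed if $\tau<\Gamma(\kappa)$, and it can fail if $\tau>\Gamma(\kappa)$.

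**Remark 1.** The exponential radius comes from the slow growth of the horizon. If iteration $k$ uses $2^k$ inner steps, then under the conditions of Theorem 2 the radius is at most $C\sqrt n\,(\eta L)^{-1}\log^2(1/(\eta m))$.

**Remark 2.** Theorems 1 and 2 also hold for the centralized optimal control principle (OCP) method [7, 8] with weight matrix $\eta^{-1}I$. In particular, Theorem 1 of the preprint [8], which is stated for strictly convex objectives, needs a restriction on the initial point.

Appendix B contains the basic lemmas. Theorem 1 is proved in Appendix C, and Theorem 2 and both remarks are proved in Appendix D.

***The variant DOAOC-K and its exact rate.*** For a function $\phi$ on $[m,M]$, define

$$\rho[\phi]=\max\Big\{1-m\phi(M),\ \max_{m\le s\le M}(s+\Delta)\phi(s)-1\Big\},\qquad \rho_K=\rho[\phi_K]. \tag{6}$$

Neither $W$ nor $\lambda$ appears in (6).

**Theorem 3.** Under Assumption 1, if $0<\eta\le1/a$, then from every initial point the DOAOC-K satisfies

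$$F(x_k)-F(x_*)\le\rho_K^{2k}\,\big(F(x_0)-F(x_*)\big). \tag{7}$$

For fixed $m,M,K,k$ and $\eta\le1/(2M)$, the factor $\rho_K^{2k}$ is the smallest one valid for all problems with $\eta a\le1$. This remains so if Assumption 2 is imposed with any given $L$.

If $\eta KM\le1$, then $\rho_K\le1-(1-e^{-1})\eta Km$. Thus the choice $\eta=1/a$, $K=\lfloor a/M\rfloor$ reaches relative accuracy $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ gradient and Hessian evaluations per agent, whatever the penalty. It uses $O((a/m)\log(1/\varepsilon))$ communication rounds, the same order as gradient descent. By comparison, the relative decrease per iteration guaranteed by [1, Theorem 2] is below $2m^3/(a^3K^2)$, and its step size depends on $x_0$. The proofs are in Appendix E.

***Example.*** Take $m=L=p=1$, $M=3$, $\eta=1/4$ and any network with $a<8$. Let every $f_i'$ be the odd function whose slope is $3$ on $[0,3]$, falls linearly to $1$ on $[3,5]$, and equals $1$ afterwards. If all agents hold the value $y_{k-1}\ge5$, then

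$$y_k+8=(3/4)^k(y_{k-1}+8).$$

The start $y_0=16(4/3)^{45}-8\approx6.7\times10^6$ gives $y_9=8$. Since $17(3/4)^{10}<1$, all later iterates alternate between $(-9,-7)$ and $(7,9)$, although the solution is $0$.

***Conclusion.*** The DOAOC converges globally on the whole class of Assumption 1 exactly when $M\le2m$. Above this threshold, for Lipschitz Hessians and small $\eta$, its linearly growing horizon gives a convergence radius exponential in $1/\eta$, with the exact exponent (4). The polynomial factor in (5) is not determined here.

## Appendix A. Related work

The DOAOC is a Newton-iterative method, and local superlinear convergence with a growing number of inner steps is classical [2, 3]. The idea of following a flow with small steps before passing to Newton's method underlies pseudo-transient continuation [9]. A first-order warm start serves the same purpose in the distributed method of [10]. Network Newton [11] treats problem (2) with a different truncated series of fixed length. We know of no earlier determination of the convergence radius produced by the schedule (3).

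Several ingredients below are known. The role of the ratio $2$ for the pure Newton step is standard, and reflects the Hessian stability condition of [12]. Two-cycles of Newton's method on Huber-type functions are folklore. For $\rho<1$, Lemma 1 is the sharp gradient descent bound of [13] after a change of variables; we include a short proof for all $\rho$. Exact worst-case analyses of other second-order methods, on univariate functions, appear in [14].

The new ingredients are Lemma 2, which removes the network from the contraction factor, and the construction in Appendix D.3, which nearly attains all the successive factors along one orbit.

## Appendix B. Basic lemmas

Assumption 1 holds throughout. It implies $Q+mI\preceq\nabla^2F(z)\preceq Q+MI\preceq aI$ for all $z$.

**Lemma 1.** Let $P\succ0$ and $\rho\ge0$ satisfy $(1-\rho)P^{-1}\preceq\nabla^2F(z)\preceq(1+\rho)P^{-1}$ for all $z$. Then $V(x-P\nabla F(x))\le\rho^2V(x)$ for all $x$.

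*Proof.* After the substitution $z=P^{1/2}z'$, we may assume $P=I$. The map $G(z)=z-\nabla F(z)$ has Jacobian norm at most $\rho$. Hence

$$\|\nabla F(G(z))\|=\|G(z)-G(G(z))\|\le\rho\|z-G(z)\|=\rho\|\nabla F(z)\|.$$

Let $\dot z=-\nabla F(z)$ with $z(0)=x$. By strong convexity, $z(t)\to x_*=G(x_*)$. Therefore

$$V(G(x))=-\int_0^\infty\frac{d}{dt}F(G(z(t)))\,dt\le\rho^2\int_0^\infty\|\nabla F(z(t))\|^2dt=\rho^2V(x).\qquad\square$$

The local Hessians need not commute with $Q$, and $\phi_K$ is in general not monotone in the matrix order. The next lemma needs only scalar conditions on $\phi$.

**Lemma 2.** Let $\phi:[m,a]\to(0,\infty)$ be $C^1$, convex and nonincreasing, with $s\phi(s)$ nondecreasing and at most $1$. Let $H=Q+D$, where $mI\preceq D\preceq MI$, and let $\rho=\rho[\phi]$. Then

$$(1-\rho)\phi(H)^{-1}\preceq m\phi(M)\phi(H)^{-1}\preceq Q+mI,\qquad Q+MI\preceq(1+\rho)\phi(H)^{-1}.$$

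*Proof.* For $s\le M$, definition (6) gives $(s+\Delta)\phi(s)\le1+\rho$. For $s\ge M$,

$$(s+\Delta)\phi(s)\le1+\Delta\phi(M)\le2-m\phi(M)\le1+\rho.$$

Thus $Q+MI\preceq H+\Delta I\preceq(1+\rho)\phi(H)^{-1}$. Also $1-\rho\le m\phi(M)$ by (6).

It remains to prove the middle inequality. For $s\in(m,a]$, put

$$v(s)=s\phi(s)-m\phi(M),\qquad d(s)=\frac{\phi(M)-\phi(s)}{s-M},\qquad d(M)=-\phi'(M).$$

The function $v$ is positive and nondecreasing. The function $d$ is nonnegative and, by convexity, nonincreasing. Hence $d/v$ is nonincreasing.

Let $\theta=md(M)/\phi(M)$. Since $(s\phi)'(M)\ge0$, we have $\theta\in[0,1]$. Using $v(M)=\Delta\phi(M)$, we obtain

$$\frac{(s-m)\phi(s)}{v(s)}=1+m(s-M)\frac{d(s)}{v(s)}\le1+m(s-M)\frac{d(M)}{v(M)}=1-\theta+\theta\,\frac{s-m}{\Delta}. \tag{B1}$$

Suppose first that $B=D-mI\succ0$. We have both $B\preceq H-mI$ and $B\preceq\Delta I$. Inverting these inequalities, averaging, and applying (B1) to the eigenvalues of $H$ gives

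$$B^{-1}\succeq(1-\theta)(H-mI)^{-1}+\frac\theta\Delta I\succeq\phi(H)v(H)^{-1}.$$

A second inversion yields $B\preceq H-m\phi(M)\phi(H)^{-1}$. This is the claim, since $H-B=Q+mI$. For general $D$, apply this case to $(1-\varepsilon)D+\varepsilon MI$ and let $\varepsilon\downarrow0$. $\square$

For $0<\eta<2/a$, put $\gamma=\max\{|1-\eta m|,|1-\eta a|\}<1$. Every Hessian $H$ of $F$ satisfies

$$\|I-\phi_k(H)H\|\le\gamma^k,\qquad 0\prec\phi_k(H)\preceq(2/m)I. \tag{B2}$$

**Lemma 3.** Let $0<\eta<2/a$. As $x\to x_*$, uniformly in $k$,

$$\|T_k(x)-x_*\|\le(\gamma^k+o(1))\|x-x_*\|.$$

Under Assumption 2, the bound holds for all $x$ with $(L/m)\|x-x_*\|$ in place of $o(1)$.

*Proof.* Let $H=\nabla^2F(x)$ and $\bar H=\int_0^1\nabla^2F(x_*+t(x-x_*))\,dt$. Then

$$T_k(x)-x_*=\big[I-\phi_k(H)H+\phi_k(H)(H-\bar H)\big](x-x_*).$$

Now use (B2). The norm $\|H-\bar H\|$ tends to zero as $x\to x_*$, and under Assumption 2 it is at most $L\|x-x_*\|/2$. $\square$

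*Normalization.* Replace $f_i(y)$ by $(L^2/m^3)f_i(my/L)$, $\lambda$ by $m\lambda$, and $\eta$ by $m\eta$. This multiplies the iterates by $L/m$ and preserves $\kappa$, $\eta a$ and $\rho_K$. From Appendix C.2 onward we therefore take $m=L=1$, so that $M=\kappa$ and $\Delta=\kappa-1$.

## Appendix C. Proof of Theorem 1

### C.1 The case $\kappa\le2$

For all $x$ and $z$,

$$0\preceq\nabla^2F(z)\preceq Q+MI\preceq2(Q+mI)\preceq2\nabla^2F(x). \tag{C1}$$

Let $H=\nabla^2F(x_{k-1})$ and $P=\phi_k(H)$. By (B2), $H\preceq(1+\gamma^k)P^{-1}$. Lemma 1 and (C1) then give

$$V(x_k)\le(1+2\gamma^k)^2V(x_{k-1}).$$

Since $\prod_k(1+2\gamma^k)$ converges, $V(x_k)$ has a finite limit and $\{x_k\}$ is bounded.

Let $\bar x$ be a cluster point, and put $\bar H=\nabla^2F(\bar x)$ and $d=-\bar H^{-1}\nabla F(\bar x)$. By (B2), the maps $T_k$ converge to the Newton map uniformly on bounded sets. Thus $\bar x+d$ is also a cluster point, and

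$$0=F(\bar x+d)-F(\bar x)=\int_0^1(1-t)\,d^\top\big[\nabla^2F(\bar x+td)-2\bar H\big]d\,dt.$$

The integrand is nonpositive by (C1). If $d\ne0$, it is negative near $t=0$, which is impossible. Hence $\bar x=x_*$, so $x_k\to x_*$. Lemma 3 gives the superlinear rate. $\square$

### C.2 The case $\kappa>2$

Call $g:\mathbb R\to\mathbb R$ *admissible* if it is odd and $C^1$, with $1\le g'\le\kappa$ and $g'$ $1$-Lipschitz. Given such a function, assign to every agent the objective

$$f_i(y)=\int_0^{y_1}g(s)\,ds+\frac12\sum_{j=2}^py_j^2.$$

Assumptions 1 and 2 hold, $x_*=0$, and each $T_k$ is continuous and odd. Let $u=\mathbf 1_n\otimes(1,0,\dots,0)^\top$. Since $Qu=0$, for scalar $y$ we have

$$T_k(yu)=S_k(y)u,\qquad S_k(y)=y-\phi_k(g'(y))g(y). \tag{C2}$$

Put $\ell=\kappa/(\kappa-2)$, $c=\Delta\ell+\Delta^2/2$ and $b=c+1$. Let $g_0$ be the admissible function whose slope is $\kappa$ on $[0,\ell]$, falls linearly to $1$ on $[\ell,\ell+\Delta]$, and equals $1$ afterwards. Since $\Delta\ell=\ell+\Delta+1$, we have $c-1\ge\ell+\Delta$. Hence $g_0(y)=y+c$ for $y\ge c-1$.

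**Lemma 4.** Let $g$ be admissible and equal to $g_0$ on $[-b,b]$. Choose $k_0\ge1$ with $\gamma^{k_0}(2c\sqrt n+1)<1$. If $x_{k_0}=cu$, then the DOAOC approaches the two-cycle $\{cu,-cu\}$ from every point in a neighborhood of $x_0$.

*Proof.* On the open unit ball $U$ centered at $cu$, we have $\nabla F(x)=(I+Q)(x+cu)$. By (B2), for $x\in U$,

$$\|T_k(x)+cu\|\le\gamma^k\|x+cu\|\le\gamma^k(2c\sqrt n+1).$$

For $k\ge k_0$, this gives $T_k(U)\subset-U$, and oddness gives $T_k(-U)\subset U$. The distances to the centers tend to zero. Finally, $x_{k_0}$ depends continuously on $x_0$. $\square$

Now take $g=g_0$. Since $\eta<2/\kappa<1$, we have $1-\phi_k(1)>0$. For $y\ge c-1$,

$$S_k(y)=-c+(1-\phi_k(1))(y+c).$$

Each $S_k$ is therefore continuous, odd and unbounded, so it maps $\mathbb R$ onto $\mathbb R$. Some $y_0$ thus satisfies $S_{k_0}\circ\dots\circ S_1(y_0)=c$, and Lemma 4 proves (ii). $\square$

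## Appendix D. Proof of Theorem 2

In D.1–D.3, constants denoted by $C$ or implied by $O(\cdot)$ depend only on $\kappa$ and $\delta$. We take $\eta$ small in terms of these parameters, and in particular $\kappa\eta\le1/4$.

### D.1 Estimates for the contraction factors

Put $\Phi_t(s)=(1-e^{-ts})/s$. For $0\le z\le1$,

$$0\le e^{-kz}-(1-z)^k\le ke^{-(k-1)z}\frac{z^2}{2}\le\frac z2,$$

where the last step uses $kz\le1+(k-1)z\le e^{(k-1)z}$. Consequently,

$$|\phi_k(s)-\Phi_{\eta k}(s)|\le\eta/2,\qquad 0<\phi_k(s)\le1/s\qquad(1\le s\le\kappa). \tag{D1}$$

We claim that $\rho[\Phi_t]=\varrho(t)$ for $t>0$. The first term in (6) equals $\alpha(t)$. The function $(s+\Delta)\Phi_t(s)-1$ equals $\beta(t)$ at $s=1$, and at $s=\kappa$ it is at most $\Delta/\kappa\le\alpha(t)$.

At an interior critical point, logarithmic differentiation gives

$$\chi:=\frac{ts}{e^{ts}-1}=\frac{\Delta}{s+\Delta}\le\frac\Delta\kappa.$$

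The inequality $ts\le2\sinh(ts/2)$ implies $\chi^2\le e^{-ts}$. Thus, at such a point,

$$(s+\Delta)\Phi_t(s)-1=\frac{1-e^{-ts}}{1-\chi}-1\le\chi\le\alpha(t).$$

This proves the claim. Together with (D1), it gives

$$\rho_k\le\varrho(\eta k)+\kappa\eta,\qquad 1+\rho_k\le\kappa. \tag{D2}$$

The function $\varrho$ is $\kappa$-Lipschitz and exceeds $1/2$. Suppose that $\eta N=t_c+O(\eta)$ and that numbers $\mu_k\ge1/4$ satisfy $\sum_{k\le N}|\mu_k-\varrho(\eta k)|=O(1)$. Comparing a Riemann sum with the integral (4) gives

$$\sum_{k=1}^N\log\mu_k=-\frac{\Gamma(\kappa)}{\eta}+O(1). \tag{D3}$$

### D.2 Lower bound on the radius

For $k\ge2$, let $\tilde\phi_k(s)$ equal $\phi_k(s)$ when $s\le1/\eta$, and $1/s$ otherwise. At $s=1/\eta$, both pieces have value $\eta$ and derivative $-\eta^2$. Hence $\tilde\phi_k$ satisfies the hypotheses of Lemma 2, and $\rho[\tilde\phi_k]=\rho_k$.

Let $H=\nabla^2F(x_{k-1})$, $P=\phi_k(H)$ and $\zeta=(1-\delta)^k$. On $[1,a]$ we have $|\phi_k/\tilde\phi_k-1|\le\zeta$, so

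$$(1-\zeta)P^{-1}\preceq\tilde\phi_k(H)^{-1}\preceq(1+\zeta)P^{-1}.$$

By Lemma 2, the hypothesis of Lemma 1 holds with $\rho=\rho_k+(1+\rho_k)\zeta$. By (D2),

$$V(x_k)\le\mu_k^2V(x_{k-1}),\qquad \mu_k=\varrho(\eta k)+\kappa\eta+\kappa(1-\delta)^k\qquad(k\ge2).$$

The first iteration is a gradient step with $\eta<2/a$. It does not increase $V$, so we set $\mu_1=1$.

Take $N=\lceil t_c/\eta\rceil$. Since $\frac12\|x-x_*\|^2\le V(x)\le\eta^{-1}\|x-x_*\|^2$, estimate (D3) yields

$$\|x_N-x_*\|\le C\eta^{-1/2}e^{-\Gamma(\kappa)/\eta}\|x_0-x_*\|. \tag{D4}$$

Define $\xi>0$ by $1-2\xi=\max\{(1+t_c)^{-1},1-\delta\}$. Then $\gamma^k\le1-2\xi$ for $k\ge N$. If $\|x_N-x_*\|\le\xi$, Lemma 3 shows inductively that every later iteration multiplies the error by at most $1-\xi$. Combined with (D4), this proves the lower bound in (5).

### D.3 Upper bound on the radius

We construct an objective whose Hessian has narrow, widely spaced spikes. They barely change the gradient, but they mislead any iterate that lands on them.

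*Step 1: the spikes.* Let $\omega=\Delta^2/\eta$. For small $\eta$, we have $\omega\ge2b>2\Delta$. Define

$$\sigma(z)=\max\{0,\ \Delta-\operatorname{dist}(z,\omega\mathbb Z)\}. \tag{D5}$$

This function is even and $1$-Lipschitz. It equals $\Delta$ on $\omega\mathbb Z$ and vanishes on $\omega/2+\omega\mathbb Z$. Its mean between any two points of $(\omega/2)\mathbb Z$ is $\eta$.

*Step 2: the scales.* Since $\alpha$ decreases and $\beta$ increases, they cross at a single time $t_1\in(0,t_c)$. Let $N_1=\lfloor t_1/\eta\rfloor$. Then $\varrho(\eta k)$ equals $\alpha(\eta k)$ for $k\le N_1$ and $\beta(\eta k)$ for $k>N_1$.

Let $N$ now be the least integer such that

$$\beta(\eta N)\ge1+\kappa\eta+2b/\omega. \tag{D6}$$

Since $\beta(t_c)=1$ and $\beta'(t_c)=\kappa-2>0$, this integer exists for small $\eta$, and $t_c<\eta N\le t_c+C\eta$. For $k\le N$, put

$$q_k=\min\{1,\varrho(\eta k)-\kappa\eta\}\in[1/4,1].$$

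Then $|q_k-\varrho(\eta k)|\le C\eta$, so (D3) applies to these numbers.

Set $r_k=\omega$ for $k\ge N$, and define the earlier terms backward as follows.

- For $N_1<k\le N$, let $r_{k-1}$ be the least element of $\omega\mathbb Z$ that is at least $(r_k+\omega)/q_k$. Put $X=r_{N_1}$.
- For $1\le k\le N_1$, let $r_{k-1}$ be the least element of $\omega/2+\omega\mathbb Z$ that is at least $(r_k+2X)/q_k$.

The sequence $r_k$ is nonincreasing in $k$. In the first range $r_{k-1}\le(r_k+2\omega)/q_k$, and in the second range $r_{k-1}\le(r_k+3X)/q_k$. Since $q_k\le1$, it follows that

$$r_0\le(3N+1)(2N+1)\,\omega\prod_{k=1}^Nq_k^{-1}\le C\eta^{-3}e^{\Gamma(\kappa)/\eta}. \tag{D7}$$

*Step 3: the objective.* Let $g$ be odd, equal to $g_0$ on $[-b,b]$, and determined elsewhere by

$$g'(b+z)=\begin{cases}\kappa-\sigma(z),&0\le z\le X,\\ 1+\sigma(z-\omega/2),&z\ge X.\end{cases}$$

At $z=0$ and at $z=X$, the slopes on both sides equal $1$. Hence $g$ is admissible.

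*Step 4: a covering property.* Let $J_k=[-b-r_k,\ b+r_k]$. We show that

$$S_k(J_{k-1})\supseteq J_k\qquad(k\ge1). \tag{D8}$$

Since $S_k$ is continuous and odd, it suffices to prove $|S_k(b+z)|\ge b+r_k$ for $z=r_{k-1}$.

If $k>N_1$, then $z\in\omega\mathbb Z$ and $z\le X$. Thus $g'(b+z)=1$ and $g(b+z)\ge(\kappa-\eta)z$. By (D1),

$$-S_k(b+z)\ge\big((\kappa-\eta)\phi_k(1)-1\big)z-b\ge(\beta(\eta k)-\kappa\eta)z-b.$$

For $k\le N$, this is at least $q_kz-b\ge r_k+\omega-b\ge r_k+b$. For $k>N$, it is at least $\omega+b$ by (D6).

If $k\le N_1$, then $z\in\omega/2+\omega\mathbb Z$ and $z>X$. Thus $g'(b+z)=\kappa$ and $g(b+z)\le\kappa(b+X)+(1+\eta)z$. By (D1),

$$S_k(b+z)\ge\big(1-(1+\eta)\phi_k(\kappa)\big)z-X\ge q_kz-X\ge r_k+X\ge r_k+b.$$

This proves (D8).

*Step 5: the nonconvergent orbit.* Let $k_0$ be as in Lemma 4. Since $c\in J_{k_0}$, (D8) provides $y_0\in J_0$ with $S_{k_0}\circ\dots\circ S_1(y_0)=c$. By Lemma 4, convergence fails on a neighborhood of $x_0=y_0u$. As $\|x_0-x_*\|\le\sqrt n(b+r_0)$, estimate (D7) proves the upper bound in (5), even when null sets are disregarded.

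### D.4 The limit of $\kappa^2\Gamma(\kappa)$

Substituting $t=\tau/\kappa$ gives

$$\kappa^2\Gamma(\kappa)=\int_0^{\kappa t_c}-\kappa\log\varrho(\tau/\kappa)\,d\tau.$$

The integrand lies in $[0,2]$, because $1-1/\kappa\le\varrho\le1$ on $[0,t_c]$. Also $\kappa t_c\to2$. For fixed $\tau<2$, we have $\beta(\tau/\kappa)\to\tau-1<1$, so $\alpha$ is eventually the larger branch and the integrand tends to $1-e^{-\tau}$. Dominated convergence gives the limit $\int_0^2(1-e^{-\tau})\,d\tau=1+e^{-2}$. This completes the proof of Theorem 2. $\square$

### D.5 Details of Remarks 1 and 2

For Remark 1, repeat D.3 with $\eta2^k$ in place of $\eta k$, taking for $N_1$ the largest $k$ with $\eta2^k\le t_1$. Now $N=O(\log(1/\eta))$ and $\eta2^N=O(1)$. Since $\varrho(t)\ge\alpha(t)\ge1-t$, we have $1-q_k\le\eta2^k+\kappa\eta$. Together with $q_k\ge1/4$, this gives $\prod_{k\le N}q_k^{-1}=O(1)$. The first inequality in (D7) becomes $r_0\le C\eta^{-1}\log^2(1/\eta)$.

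For Remark 2, the OCP method is $x_k=T_k(x_{k-1})$ with

$$\phi_k(s)=\eta\sum_{j=1}^k(1+\eta s)^{-j}=\frac{1-(1+\eta s)^{-k}}{s}.$$

In normalized units, (B2) holds with $\gamma=(1+\eta)^{-1}$, and $1-\phi_k(1)>0$. Estimate (D1) holds because

$$0\le(1+z)^{-k}-e^{-kz}\le(1+z)^{-k}\,k\big(z-\log(1+z)\big)\le z/2\qquad(z\ge0).$$

Lemma 2 applies directly to $\phi_k$ for every $k\ge1$. In D.2 we may therefore take $\mu_k=\varrho(\eta k)+\kappa\eta$ for all $k$. The rest of Appendixes C and D is unchanged.

## Appendix E. Proof of Theorem 3

If $\eta a\le1$, then $\phi_K$ satisfies the hypotheses of Lemma 2. At each iteration, apply Lemma 1 with $P=\phi_K(\nabla^2F(x_{k-1}))$. This gives (7).

For sharpness, take $p=1$ and $0<\varepsilon<\min\{\Delta/2,\rho_K\}$. Define $\sigma$ by (D5) with $\omega=\Delta^2/\varepsilon$, so that its mean is $\varepsilon$. In each case below, $f_i'=g$ is odd and admissible, and the iteration reduces to a continuous odd scalar map $S$.

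Suppose that $\rho_K=1-\phi_K(\kappa)$. Take one agent and $g'=1+\sigma$. For $y\in\omega\mathbb Z$,

$$S(y)=\big(1-(1+\varepsilon)\phi_K(\kappa)\big)y.$$

Otherwise, $\rho_K=(\kappa+\nu)\phi_K(1+\nu)-1$ for some $\nu\in[0,\Delta]$. Take $g'=\kappa-\sigma$. If $\nu=0$, use one agent. If $\nu>0$, use two agents with all weights $1/2$ and $\lambda=1/\nu$, and restrict to the invariant line $x=(y,-y)$. On this line $Q$ acts as multiplication by $\nu$. Also $a=\kappa+\nu\le2\kappa$, so $\eta a\le1$. For $y\in\omega\mathbb Z$,

$$S(y)=y-\phi_K(g'(y)+\nu)\,(g(y)+\nu y)=\big(1-(\kappa+\nu-\varepsilon)\phi_K(1+\nu)\big)y.$$

Since $\phi_K\le1$ on $[1,\kappa]$, both cases give $|S(y)|\ge(\rho_K-\varepsilon)|y|$ on $\omega\mathbb Z$. For $r\ge\omega$, the image $S([-r,r])$ therefore contains the symmetric interval of radius $(\rho_K-\varepsilon)(r-\omega)$. For fixed $k$ and $r\to\infty$, some $|y_0|\le r$ thus gives $y_k=(\rho_K-\varepsilon)^kr-O(1)$.

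Along the invariant line, $V$ is even, increasing in $|y|$, and asymptotic to a positive multiple of $y^2$. The supremum of $V(x_k)/V(x_0)$ is consequently at least $(\rho_K-\varepsilon)^{2k}$. Letting $\varepsilon\downarrow0$ proves sharpness. $\square$

Finally, we verify the bound stated after Theorem 3, in the original units. Suppose that $\eta KM\le1$. Since $\phi_K\le\eta K$ on $[m,M]$, for $s$ in this interval we have

$$(s+\Delta)\phi_K(s)-1\le\Delta\eta K\le1-m\eta K\le1-m\phi_K(M).$$

Hence

$$\rho_K=1-m\phi_K(M)\le1-\frac mM\big(1-e^{-\eta KM}\big)\le1-(1-e^{-1})\eta Km.$$
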